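\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Piv}{\boldsymbol\Pi}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\VA}{\mathbf{V}_{\mathcal{A}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Near-Minimax Shuffled Linear Regression via Sign-Resolved Spectral Matching}
\author{Claude}
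\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In shuffled linear regression (SLR), $t$ feature vectors are observed through a known sensing matrix whose $m$ rows are reordered by an unknown permutation. Spectral matching estimates this permutation from $k$ covariance eigenvectors with spectral gap $\delta$. Its main obstacle is that these eigenvectors are determined only up to $2^k$ sign patterns. Liu and Scaglione discard the signs and state a matching error of order $m\sqrt{m/(k\delta^2t)}$. We give a polynomial-time estimator whose sign-invariant matching error is of order $m/(k\delta^2t)$, up to logarithmic factors, for every sensing matrix, every sample size, and all sub-Gaussian measurements. A minimax lower bound shows that only the logarithmic factors can be improved. We also obtain an exponentially small error probability for identifiable designs, and an $\mathcal O(1/t)$ rate for shuffled least squares when the nonzero eigenvalues are distinct. The main tool is a deterministic $\mathcal O(\log^3m)$-approximation algorithm for bottleneck matching of point sets under coordinate sign flips, in any dimension.
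\end{abstract}

\section{Introduction}
When the link between measurements and their sources is lost, a regression problem acquires a combinatorial unknown. \emph{Shuffled linear regression (SLR)}, or unlabeled sensing \cite{UHV,PWC18}, models this situation by
\begin{align}\label{model}
\mb y_i=\Piv^\star\mb A\mb x_i^\star+\mb n_i,\quad i=1,\dots,t.
\end{align}
The matrix $\mb A\in\Real^{m\times n}$ is given. The permutation matrix $\Piv^\star$, the features $\mb x_i^\star$, and the noise $\mb n_i$ are not.

Liu and Scaglione \cite{LS} proposed to estimate $\Piv^\star$ by aligning $k$ sample covariance eigenvectors with their population counterparts. Their error bounds decay as $1/\sqrt t$, and they point out that exhaustive search achieves the rate $1/t$ for least squares (LS). This paper shows that the rate $1/t$ is attainable in polynomial time, with a matching error that is optimal in all parameters up to logarithms. No randomness or genericity of the eigenvectors is needed.

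\subsection{Related Work}
The best statistical guarantees for arbitrary designs come from searching over all permutations. Pananjady, Wainwright, and Courtade \cite{PWC17} found the minimax reconstruction error in this way. Their efficient procedures either denoise without returning a permutation or assume noiseless data. Han, Rigollet, and Stepaniants \cite{HRS} found the minimax rate for aligning two Gaussian covariances. Their estimators solve quadratic assignment problems, and they ask for an efficient alternative.

Efficient methods that tolerate substantial noise are known for \emph{random} instances. Examples are partly shuffled Gaussian designs \cite{ZL}, Wigner matrices \cite{FMWX}, Gaussian point clouds \cite{NSX}, and random geometric graphs \cite{HJLL}. These analyses rely on the distribution of the instance.

For \emph{arbitrary} matrices with simple spectrum, the noiseless problem was solved by Leighton and Miller \cite{LM}. Babai, Grigoryev, and Mount \cite{BGM} extended it to bounded multiplicities, and Hordan, Dym, and Seppelt \cite{HDS} recently gave a canonicalization that resolves signs by linear algebra over $\mathbb F_2$. Our algorithm is a noise-tolerant descendant of these methods, which group rows by equality tests. The stability results in \cite{ABK,DL} require additional conditions on the eigenvectors. Umeyama's method \cite{Ume}, used in \cite{LS}, avoids the signs by taking absolute values.

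We borrow several tools. Our matching analysis rests on R\"acke's oblivious routing theorem \cite{Racke} and on a smoothing kernel familiar from the exponential mechanism \cite{MT}. Combining a relaxation with affine equations is a known strategy in promise constraint satisfaction \cite{BGWZ}. Our eigenvector estimator applies residual inverse iteration \cite{Neu} to fresh samples. Its analysis uses relative perturbation bounds in the spirit of \cite{JW}, and its normalization by two independent estimates follows \cite{KL}; see also \cite{LCPC}.

\subsection{Our Contributions}
Let $\delta$ be the spectral gap of the selected eigenvalues. Omitting logarithms and the scale of the measurements, our results are as follows.
\begin{itemize}
\item We approximate bottleneck matching under sign flips within a factor $\mathcal O(\log^3m)$, in time polynomial in both the number of points and the dimension (Theorem~\ref{thm:match}). We know of no earlier polylogarithmic guarantee.
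\item We bound the optimality gap by $m/(k\delta^2t)$ for every design, in place of $m\sqrt{m/(k\delta^2t)}$ in \cite{LS}, and prove a matching lower bound (Theorems~\ref{thm:gap} and~\ref{thm:lower}).
\item We give a deterministic condition for exact recovery with error probability exponentially small in $t$. For Haar eigenvectors, the sample size falls from $m^3k^5/\delta^2$ in \cite{LS} to $m/(k\delta^2)$ (Theorem~\ref{thm:exact}).
\item When all nonzero eigenvalues are selected, we reduce the excess LS error from $n/(\delta\sqrt t)$ to $1/(\delta^2t)$ (Theorem~\ref{thm:ls}).
\end{itemize}

\subsection{Organization and Notations}
Section~\ref{sec2} states the assumptions and the loss. Section~\ref{sec3} describes the estimator, Section~\ref{sec4} gives its guarantees, and Section~\ref{sec5} concludes. All proofs are in the appendices.

We write $[m]=\{1,\dots,m\}$ and $\ii=\sqrt{-1}$. The superscript $T$ is the transpose, without conjugation. The norms $\norm{\cdot}_2$, $\norm{\cdot}_F$, and $\norm{\cdot}_{2,\infty}$ are the Euclidean or spectral norm, the Frobenius norm, and the largest row norm. The letters $\Piv$ and $\mb S$ denote a permutation matrix and a diagonal $\pm1$ matrix. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We assume $m\geq2$, fix a confidence parameter $\epsilon>0$, and set
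\[
L=\lceil\log_2m\rceil,\qquad \ell=\ln m+\epsilon.
\]

\section{Problem Formulation}\label{sec2}
As in \cite{LS}, the features and the noise form two independent i.i.d.\ sequences with zero means and known covariances $\mb C_X$ and $\mb C_N$. We assume that, for a known $K$,
\begin{align}\label{subg}
\E\exp\big((\mb a^T\mb y_i)^2/K^2\big)\le2\quad\text{for all unit }\mb a\in\Real^m.
\end{align}
This covers Gaussian measurements as well as the bounded measurements of \cite{LS}.

Let $\Sig=\mb A\mb C_X\mb A^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $\mb V=[\mb v_1,\dots,\mb v_m]=(v_{aj})$. Put $\lambda_0=\infty$ and $\lambda_{m+1}=0$. We select a set $\cA\subseteq[m]$ of $k\ge1$ indices such that\footnote{The main text of \cite{LS} displays only the gap below $\lambda_j$, but its Davis--Kahan step needs both sides. The two definitions agree for $\cA=[k]$.}
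\[
\delta\triangleq\min_{j\in\cA}\min\{\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1}\}>0,
\]
and write $\VA$ for the corresponding columns. The \emph{optimality gap} of an estimate is
\begin{align}
\Gap(\widehat\Piv)&\triangleq1-\frac1k\sum_{j\in\cA}\big|\mb v_j^T\widehat\Piv^T\Piv^\star\mb v_j\big|\nonumber\\
&=\min_{\mb S}\frac1{2k}\norm{\widehat\Piv\VA\mb S-\Piv^\star\VA}_F^2.\label{gap}
\end{align}

\begin{remark}
The gap in \cite{LS} has no absolute values. Without them, no estimator is consistent for all designs. Indeed, take $\mb A=(1,-1)^T$, uniform $\pm1$ features, and no noise. The two permutations then produce the same data distribution, yet their signed gap is $2$. Sign symmetries of this kind account for the difference. If $a_0=\min_{\Piv,\,\mb S\ne\mb I}\norm{\Piv\VA\mb S-\VA}_F$ is positive, the two gaps coincide as soon as $\Gap(\widehat\Piv)<a_0^2/(2k)$.
\end{remark}

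\begin{remark}\label{rem:abs}
The estimator of \cite{LS} must also be changed. Let $\mb A$ be a single $\pm1$ column with zero sum, again with uniform $\pm1$ features and no noise. The absolute values of the sample eigenvector do not depend on $\Piv^\star$. For uniform $\Piv^\star$, any method that uses only those values has $\E(\mb v_1^T\widehat\Piv^T\Piv^\star\mb v_1)^2=1/(m-1)$ for every $t$. Hence \cite[Theorem~1]{LS} does not hold in its stated generality, even for the loss \eqref{gap}. Our comparisons are with the rates as stated there.
\end{remark}

\section{Sign-Resolved Spectral Matching}\label{sec3}
We first describe a deterministic matching procedure. We then construct its input from the measurements.

\subsection{Sign Resolution}
Let $(\mathcal M,d)$ be a metric space with an isometric involution, written $x\mapsto-x$. The basic example is $\Real$. Give $\mathcal M^k$ the metric $d(p,q)=\max_jd(p_j,q_j)$. The group $\{\pm1\}^k\cong\mathbb F_2^k$ acts on $\mathcal M^k$ coordinatewise. For lists $P=(p_1,\dots,p_m)$ and $Q=(q_1,\dots,q_m)$ in $\mathcal M^k$ and a subgroup $F$, define
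\[
W_F(P,Q)=\min_\pi\max_{i\in[m]}\min_{f\in F}d(fp_{\pi(i)},q_i),
\]
where $\pi$ ranges over permutations. For trivial $F$ this is the bottleneck distance $W(P,Q)$. In general $W_F\le W$, because each matched pair may use its own element of $F$. We seek a sign vector $s$ that makes $W(sP,Q)$ small.

The procedure takes a radius $r>0$. Put $\theta=4(L+1)r$ and
\[
\cT_a=\{j:d(p_{aj},-p_{aj})>\theta\}.
\]
These are the coordinates in which the sign of $p_a$ is clearly visible. We maintain a coset $\cS$ of a subgroup $H$, starting from $\cS=H=\{\pm1\}^k$.
\begin{enumerate}
\item For all $a,b\in[m]$, including $a=b$, compute
\begin{align*}
H_{ab}&=\{h\in H:h_j=1\text{ for all }j\in\cT_a\cup\cT_b\},\\
\cL_{ab}&=\{s\in\cS:W_{H_{ab}}(sP,Q)\le r\}.
\end{align*}
If one of the sets $\cL_{ab}$ is empty, report failure.
\item If the smallest coset containing some $\cL_{ab}$ is a proper subset of $\cS$, replace $\cS$ by that coset, update $H$, and return to Step 1.
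\item Otherwise, output any $\hat s\in\cS$ and a permutation $\hat\pi$ attaining $W(\hat sP,Q)$.
\end{enumerate}

\subsection{Eigenvector Estimation and Matching}
Different entries of $\VA$ can be estimated with very different accuracy. We therefore attach an error scale to each entry and match in a metric that respects these scales.

\emph{Selection.} Let $C_0$ be a sufficiently large absolute constant. Put $\gamma=\delta/8$ and
\[
\beta=\frac{C_0K^2L^{9/2}}{\delta}\sqrt{\frac\ell t},\quad
\tau_j=\sum_{l=1}^m\frac{\gamma}{\sqrt{\gamma^2+(\lambda_l-\lambda_j)^2}}.
\]
The number $\tau_j\in[1,m]$ measures how crowded the spectrum is near $\lambda_j$. We keep the indices $\cB=\{j\in\cA:\beta^2\tau_j\le1\}$. If $\cB$ is empty, we output the identity.

\emph{Eigenvectors.} Form $2L+1$ disjoint batches of $t_1=\lfloor t/(2L+1)\rfloor$ samples. For $l=0,\dots,2L$, let $\widehat{\mb C}_l$ be the average of $\mb y_i\mb y_i^T-\mb C_N$ over batch $l$. For each $j\in\cB$, let $\mb u_0=\mb u_0'$ be a real unit eigenvector of $\widehat{\mb C}_0$ whose eigenvalue is nearest to $\lambda_j$. With $\widehat{\mb G}=(\widehat{\mb C}_0-(\lambda_j+\ii\gamma)\mb I)^{-1}$, iterate for $l=1,\dots,L$:
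\begin{align*}
\mb u_l&=\mb u_{l-1}-\widehat{\mb G}(\widehat{\mb C}_l-\lambda_j\mb I)\mb u_{l-1},\\
\mb u_l'&=\mb u_{l-1}'-\widehat{\mb G}(\widehat{\mb C}_{L+l}-\lambda_j\mb I)\mb u_{l-1}'.
\end{align*}
The estimate $(\tilde u_{ij})_{i\in[m]}$ is the real part of $\mb u_L/(\mb u_L^T\mb u_L')^{1/2}$. Either square root may be used, and the estimate is zero if the root vanishes.

\emph{Error scales.} Define
\[
\varphi(x)=\frac1m+\sum_{b=0}^L\frac{2^b}{x^2+4^b}.
\]
Applying $\varphi$ to symmetric matrices through their eigenvalues, define positive weights by
\[
\omega_{aj}^2=\Big[\varphi\Big(\tfrac{\Sig-\lambda_j\mb I}{\gamma}\Big)\Big]_{aa},\quad
\hat\omega_{ij}^2=\Big[\varphi\Big(\tfrac{\widehat{\mb C}_0-\lambda_j\mb I}{\gamma}\Big)\Big]_{ii}.
\]

\emph{Matching.} Let $\mathcal M=\Real\times(0,\infty)$ be the hyperbolic half-plane, with involution $(x,w)\mapsto(-x,w)$. The distance $d$ between $(x,w)$ and $(x',w')$ satisfies
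\begin{align}\label{hyp}
2\sinh\frac d2=\sqrt{\frac{(x-x')^2+(w-w')^2}{ww'}}.
\end{align}
Run sign resolution on the points
\[
p_a=\big((v_{aj},\beta\omega_{aj})\big)_{j\in\cB},\quad q_i=\big((\tilde u_{ij},\beta\hat\omega_{ij})\big)_{j\in\cB},
\]
with $r=1/(2C_1L^3)$, where $C_1$ is the constant in Theorem~\ref{thm:match}. The estimate $\widehat\Piv$ has ones in the positions $(i,\hat\pi(i))$. If the procedure fails, we output the identity.

In exact arithmetic, and counting an eigendecomposition as $\mathcal O(m^3)$ operations, the total cost is $\mathcal O(m^2t)+\mathrm{poly}(m)$.

\section{Performance Analysis}\label{sec4}
\subsection{Permutation Estimation Error Analysis}
The first result makes no assumption on the points or on the noise.

\begin{theorem}[Sign resolution]\label{thm:match}
There is an absolute constant $C_1\ge1$ with the following property. If $W(s^\star P,Q)\le r$ for some $s^\star\in\{\pm1\}^k$, then sign resolution does not fail, and
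\[
\max_{i\in[m]}d(\hat sp_{\hat\pi(i)},q_i)\le C_1L^3r.
\]
On every input, the procedure can be implemented with $\mathcal O(km^6(k^3+m))$ operations and distance evaluations.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:match}.\end{IEEEproof}

The optimum $\min_sW(sP,Q)$ is one of the $2km^2$ numbers $d(\pm p_{aj},q_{ij})$. Trying each as the radius, with a sufficiently small positive radius in place of zero, gives an $\mathcal O(\log^3m)$-approximation algorithm.

The difficulty is that approximate symmetries do not form a group, since errors accumulate under composition. The proof shows that any two points are affected by only $\mathcal O(\log m)$ independent surviving sign flips. It then combines the matchings found for different pairs into one matching, using a linear routing scheme that commutes with the flips.

We now state the main result.

\begin{theorem}[Optimality gap]\label{thm:gap}
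Assume \eqref{subg}. For every $\mb A$, every $\Piv^\star$, every $\cA$ with $\delta>0$, and every $t\ge1$, with probability at least $1-e^{-\epsilon}$,
\begin{align}\label{main}
\Gap(\widehat\Piv)\lesssim\frac{K^4m(\ln m)^{10}(\ln m+\epsilon)}{k\delta^2t}.
\end{align}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

Write $\varrho=m\ell/(k\delta^2t)$. The bound stated in \cite[Theorem~1]{LS} is $m\sqrt\varrho$, whereas \eqref{main} is $L^{10}\varrho$ for bounded $K$. If we know only that $\norm{\mb y_i}_2^2\lesssim m$, then $K^2\lesssim m$, and \eqref{main} is still the square of that bound up to the factor $L^{10}$. The next theorem shows that the rate is sharp.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $1\le k\le m$, $t\ge1$, and $0<\delta\le K^2/(16k)$. There is a Gaussian instance of Section~\ref{sec2} with these parameters and $n=m$ on which every estimator $\widetilde\Piv$ satisfies
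\[
\max_{\Piv^\star}\E\Gap(\widetilde\Piv)\gtrsim\min\Big\{1,\frac{K^4m}{k\delta^2t}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

Every instance has $k\delta\le\lambda_1\le K^2$, so the restriction on $\delta$ costs only a constant. With $\epsilon=\ln(2t)$, Theorem~\ref{thm:gap} shows that $\widehat\Piv$ attains the minimax expected gap within a factor $\mathcal O(L^{10}\ln(mt))$.

\begin{remark}
For Gaussian data, bounded $K$, and a known covariance, the quadratic assignment estimators of \cite{HRS} achieve
$\norm{\widehat\Piv\Sig\widehat\Piv^T-\Piv^\star\Sig\Piv^{\star T}}_F^2\lesssim m\ln m/t$
once $t\gtrsim m\ln m$. The left side is at least $k\delta^2\Gap(\widehat\Piv)$. Theorem~\ref{thm:gap} matches the resulting gap bound, up to logarithms, in polynomial time. It does not settle the question in \cite{HRS}, which concerns the Frobenius loss itself and assumes no spectral gap.
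\end{remark}

Exact recovery requires the rows to be distinguishable. For a nonempty $\cJ\subseteq\cA$, let
\[
\Delta_\cJ=\min_{\Piv\ne\mb I,\ \mb S}\norm{\Piv\mb V_\cJ\mb S-\mb V_\cJ}_{2,\infty},\quad\tau_\cJ=\max_{j\in\cJ}\tau_j.
\]
If $\cJ$ indexes all nonzero eigenvalues, then $\Delta_\cJ>0$ exactly when the covariance identifies $\Piv^\star$. Rows with the same absolute values are allowed.

\begin{theorem}[Permutation error probability]\label{thm:exact}
Assume \eqref{subg}. There are absolute constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item[i.] Suppose $\Delta_\cJ>0$, and let
\[
t_0=CK^4L^{10}\delta^{-2}\max\{\tau_\cJ,\Delta_\cJ^{-2}\}.
\]
If $t\ge t_0\ell$, then $\Pr(\widehat\Piv\ne\Piv^\star)\le e^{-\epsilon}$.
\item[ii.] Suppose the eigenvalues are fixed, $\mb V$ is Haar distributed, and the model assumptions hold conditionally on $\mb V$. If $k\ge C\ln m$ and $t\ge CK^4mL^{11}\ell/(k\delta^2)$, then $\Pr(\widehat\Piv\ne\Piv^\star)\le e^{-\epsilon}+e^{-ck}$.
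\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

For $t>t_0\ln m$, the choice $\epsilon=t/t_0-\ln m$ gives error probability at most $me^{-t/t_0}$. Part~i applies to almost every Haar matrix, and the term $e^{-ck}$ in part~ii only bounds the chance that its $t_0$ is atypically large. The Haar model is the one used to prove \cite[Theorem~2]{LS}, where the error probability is bounded by $\sqrt{m^3k^5/(\delta^2t)}$.

\subsection{Shuffled LS Performance}
Let $\mb Y$, $\mb X^\star$, and $\mb N$ have columns $\mb y_i$, $\mb x_i^\star$, and $\mb n_i$. Given $\widehat\Piv$, the LS estimate of the features is $\widehat{\mb X}=\mb A^\dagger\widehat\Piv^T\mb Y$. The signal energy outside the selected eigenvectors is
\[
\mathcal E_\cA=\frac1{mt}\norm{(\mb I-\VA\VA^T)\mb A\mb X^\star}_F^2.
\]

\begin{theorem}\label{thm:ls}
Assume \eqref{subg}, $\mathrm{rank}(\mb A)=n\le m$, $\mb n_i\sim\mathcal N(\mb 0,\sigma^2\mb I)$, and $t\ge n+\epsilon$. With probability at least $1-3e^{-\epsilon}$,
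\[
\frac{\norm{\widehat\Piv\mb A\widehat{\mb X}-\Piv^\star\mb A\mb X^\star}_F^2}{mt}
\lesssim\frac nm\sigma^2+\frac{K^6L^{10}\ell}{\delta^2t}+\mathcal E_\cA.
\]
If $\cA$ indexes all nonzero eigenvalues, then $\mathcal E_\cA=0$ almost surely.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ls}.\end{IEEEproof}

Exhaustive search achieves $\sigma^2(n/m+\ln m/t)$ \cite{PWC17}. When $\mathcal E_\cA=0$, Theorem~\ref{thm:ls} has the same limiting order and the same dependence on $t$, with a larger coefficient. The excess term in \cite[Theorem~3]{LS} is $(n/\delta)\sqrt{\ln m/t}$, stated for all $k\gtrsim n$. A method that uses only $\VA$ cannot avoid a residual term in that generality, because the remaining signal may be supported on rows where $\VA$ vanishes.

\subsection{Shuffled LASSO Performance}
Theorem~\ref{thm:exact} places no restriction on $n$. Under its conditions, the LASSO applied to $\widehat\Piv^T\mb Y$ equals the LASSO with known permutation, except on an event of the stated probability. Every guarantee for the latter therefore transfers by a union bound. For Haar eigenvectors, the permutation step of \cite[Theorem~4]{LS} thus needs only $m/(k\delta^2)$ samples, up to logarithms and for bounded $K$.

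\section{Conclusions}\label{sec5}
Eigenvector signs can be resolved in polynomial time with only a polylogarithmic amplification of the noise. As a result, spectral matching attains the minimax optimality gap up to logarithmic factors, without assumptions on the eigenvectors. The results are theoretical. We have not optimized the logarithmic powers or the degree of the running time, and both would need to be reduced for practical use.

\appendices
\section{Definitions and Notations}\label{app:def}
We identify $\Piv$ with the map $\pi$ such that $[\Piv\mb x]_i=x_{\pi(i)}$. The symbol $\avg$ denotes a uniform average over a finite set. A \emph{coupling} of two nonnegative vectors with equal total mass is a nonnegative matrix having them as its row and column sums.

We record three elementary estimates. First,
\begin{align}\label{phi}
\frac1{4\sqrt{1+x^2}}\le\varphi(x)\le\frac1m+\frac6{\sqrt{1+x^2}}.
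\end{align}
For the upper bound, split the sum at $2^b=|x|$; the two geometric series total at most $4\min\{1,1/|x|\}$. For the lower bound, use the term $b=0$ if $|x|\le1$, the term with $|x|\le2^b<2|x|$ if $1<|x|\le2^L$, and the term $1/m$ otherwise.

Second, the selected eigenvalues are $8\gamma$-separated. Hence, for every real $x$,
\[
\sum_{j\in\cA}\frac{\gamma}{\sqrt{\gamma^2+(x-\lambda_j)^2}}\le2+2\sum_{i=1}^k\frac1{8i}\le3L.
\]
Together with \eqref{phi} and $\sum_lv_{al}^2=1$, this gives
\begin{align}\label{sums}
\sum_{j\in\cA}\tau_j\le3mL,\qquad\max_a\sum_{j\in\cA}\omega_{aj}^2\le19L.
\end{align}

Third, the distance \eqref{hyp} satisfies, for $0\le\varsigma\le1/2$,
\begin{align}
|x-x'|+|w-w'|\le\varsigma w&\ \Longrightarrow\ d\le2\varsigma,\label{hyp1}\\
d\le1&\ \Longrightarrow\ |x-x'|\le2w.\label{hyp2}
\end{align}
The first implication uses $d\le2\sinh(d/2)$. The second uses $w'\le e^dw$ and $2\sqrt e\sinh(1/2)<2$.

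\section{Proof of Theorem \ref{thm:match}}\label{app:match}
\subsection{Implementation}
The set $\cL_{ab}$ is a union of cosets of $H_{ab}$. If $s\in\cL_{ab}$, then there are indices $i,i'$ such that $d(s_jp_{aj},q_{ij})\le r$ for $j\in\cT_a$ and $d(s_jp_{bj},q_{i'j})\le r$ for $j\in\cT_b$. Since $\theta>2r$, the pair $(i,i')$ determines $s$ on $\cT_a\cup\cT_b$. It therefore determines the coset $sH_{ab}$ inside $\cS$, and there are at most $m^2$ candidate cosets.

To test a candidate $s$, we decide for each pair of points $(p,q)$ whether some $s'\in sH_{ab}$ has $d(s'p,q)\le r$. Each coordinate allows both signs, one sign, or none. This is a linear system over $\mathbb F_2$, solvable in $\mathcal O(k^3)$ operations. A bipartite matching computation, costing $\mathcal O(m^3)$, then decides whether $s\in\cL_{ab}$. Gaussian elimination gives the smallest coset containing $\cL_{ab}$. Each update lowers the dimension of $H$, so Step~1 runs at most $k+1$ times. This proves the running time.

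Since $W_F\le W$, the vector $s^\star$ belongs to every $\cL_{ab}$ and is never removed. The procedure therefore does not fail, and it ends with $\cS=s^\star H$. From now on, $H$ and $H_{ab}$ are the final groups. We write $H_a=H_{aa}$, so that $H_{ab}=H_a\cap H_b$.

\subsection{Local Symmetry}
\begin{lemma}\label{lem:local}
For all $a,b\in[m]$ and $h\in H$, we have $|H/H_a|\le m$ and $W_{H_{ab}}(hP,P)\le\theta$.
\end{lemma}
\begin{IEEEproof}
Let $F=H_{ab}$. The function $W_F$ is a pseudometric, and it is unchanged when both lists are multiplied by the same sign vector. Hence $h\mapsto W_F(hP,P)$ is subadditive under products. It is also constant on cosets of $F$.

By the stopping rule, the elements $s^\star s$ with $s\in\cL_{ab}$ generate $H$. Each satisfies $W_F(s^\star sP,P)=W_F(sP,s^\star P)\le2r$. Choose among them a basis $h_1,\dots,h_e$ of $H/F$.

Take $a=b$ first, and suppose that $2^e>m$. Let $e_0=\lfloor\log_2m\rfloor+1\le\min\{e,L+1\}$. The $2^{e_0}>m$ products $h$ of subsets of $h_1,\dots,h_{e_0}$ satisfy $W_F(hP,P)\le2e_0r\le\theta/2$. For each of them, some $fhp_a$ with $f\in F$ lies within $\theta/2$ of a point of $P$. Two products $h\ne h'$ must use the same point, so $d(fhp_a,f'h'p_a)\le\theta$. However, $fh$ and $f'h'$ lie in different cosets of $H_a$, so they differ in a coordinate of $\cT_a$. This contradicts the definition of $\cT_a$.

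For general $a,b$, we now have $2^e\le|H/H_a||H/H_b|\le m^2$. Every $h\in H$ is thus, modulo $F$, a product of at most $2L$ basis elements. Hence $W_F(hP,P)\le4Lr\le\theta$.
\end{IEEEproof}

\subsection{Linear Routing}
We use the following theorem of R\"acke \cite{Racke}. Consider a connected graph with $N$ vertices and positive edge capacities. A \emph{decomposition tree} has the graph vertices as its leaves. Its internal nodes are mapped to graph vertices, and each tree edge is mapped to a path joining the images of its ends. A tree edge splits the leaves into two sets, and its capacity is the capacity of the resulting graph cut. The \emph{load} of a graph edge is the total capacity of the tree edges whose paths use it. The theorem provides a distribution on decomposition trees under which every graph edge has expected load at most $\mathcal O(\log N)$ times its capacity.

Let $\Omega$ be a set with $|\Omega|\le m^2$, and let $c$ be a positive matrix on $\Omega\times\Omega$. Put $\norm{\phi}_c=\max_{x,y}|\phi(x,y)|/c(x,y)$. We say that a real matrix $\phi$ \emph{routes} a vector $\nu$ if its row sums are zero and its column sums are $\nu$.

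\begin{lemma}\label{lem:route}
There is a number $\alpha$, depending only on $m$, with $1\le\alpha\lesssim L$ and the following property. If a finite group $H$ acts on $\Omega$ and $c(hx,hy)=c(x,y)$ for all $h,x,y$, then there is a linear map $\cR$ from zero-sum vectors to matrices such that:
\begin{enumerate}
\item[i.] $\cR\nu$ routes $\nu$.
\item[ii.] $\norm{\cR\nu}_c\le\alpha\norm{\phi}_c$ whenever $\phi$ routes $\nu$.
\item[iii.] $\cR$ commutes with the action of $H$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply R\"acke's theorem to the complete bipartite graph on two copies of $\Omega$, with capacities $c$. A matrix that routes $\nu$ is a signed flow with demand zero on the left and $\nu$ on the right. In each tree, take the unique flow meeting these demands and send it along the associated paths. Let $\cR\nu$ be the expectation. This map is linear and satisfies~i.

If $\phi$ routes $\nu$, the net demand across any cut is at most $\norm{\phi}_c$ times the capacity of that cut. The flow on each tree edge obeys the same bound, which gives~ii. Finally, replace $\cR$ by $\avg_{h\in H}h^{-1}\cR h$. This preserves i and ii and ensures iii.
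\end{IEEEproof}

\subsection{From Local to Global Symmetry}
\begin{lemma}\label{lem:global}
For every $h\in H$, we have $W(hP,P)\lesssim L^2\theta$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a finite space.} Let
\[
\Omega=\{(a,hH_a):a\in[m],\ h\in H\}.
\]
By Lemma~\ref{lem:local}, $|\Omega|\le m^2$. The group $H$ acts on the second component, and $(a,hH_a)$ is fixed by $H_a$. Associate with this element the set $hH_ap_a\subseteq\mathcal M^k$. That set has diameter at most $\theta$, because $H_a$ flips no coordinate in $\cT_a$. The Hausdorff distance between associated sets defines an $H$-invariant pseudometric $d_\Omega$, and
\begin{align}\label{haus}
\big|d_\Omega\big((a,hH_a),(b,h'H_b)\big)-d(hp_a,h'p_b)\big|\le\theta.
\end{align}
Let $\mu$ put unit mass on each point $x_a=(a,H_a)$. For a subgroup $F\subseteq H$, put $\mu_F=\avg_{f\in F}f\mu$. The measure $\mu_H$ is positive on all of $\Omega$.

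\emph{Step 2: local couplings.} Let $F=H_{ab}$. For each $h\in H$, Lemma~\ref{lem:local} and \eqref{haus} give a permutation $\pi$ and elements $f_i\in F$ with $d_\Omega(f_ihx_{\pi(i)},x_i)\le2\theta$ for all $i$. Put unit mass on each pair $(ff_ihx_{\pi(i)},fx_i)$, $i\in[m]$, and average over $f\in F$ and $h\in H$. The result is a coupling $\Gamma_F$ of $\mu_H$ and $\mu_F$, supported on pairs at distance at most $2\theta$.

\emph{Step 3: smoothing.} Let $R=8\alpha\theta$, and define
\[
T(x,y)=\frac{e^{-d_\Omega(x,y)/R}}{\sum_{z\in\Omega}e^{-d_\Omega(x,z)/R}},\quad c(x,y)=\mu_H(x)T(x,y).
\]
Both matrices are positive and $H$-invariant. If $d_\Omega(x,x')\le2\theta$, the triangle inequality shows that $T(x',y)/T(x,y)$ lies between $e^{-1/(2\alpha)}$ and $e^{1/(2\alpha)}$. Therefore
\[
\phi_F(x,y)=\sum_{x'}\Gamma_F(x,x')\big(T(x',y)-T(x,y)\big)
\]
satisfies $\norm{\phi_F}_c\le e^{1/(2\alpha)}-1\le1/\alpha$. It routes the vector $\nu_F=(\mu_F-\mu_H)T$, where measures are viewed as row vectors.

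\emph{Step 4: one global flow.} Let $\nu=(\mu-\mu_H)T$ and $\psi=\cR\nu$. Any pair $(x,y)\in\Omega^2$ is fixed by one of the groups $F=H_{ab}$. Linearity and equivariance give
\[
\psi(x,y)=\avg_{f\in F}(f\psi)(x,y)=(\cR\nu_F)(x,y).
\]
By Lemma~\ref{lem:route} and Step 3, $|\psi(x,y)|\le c(x,y)$. This holds for every pair. Hence $c+\psi$ is a coupling of $\mu_H$ and $\mu T$, and $c+\psi\le2c$.

\emph{Step 5: rounding.} Let $R'=R\ln(7m^3)$. The denominator of $T$ is at least one, so $T(x,y)\le1/(7m^3)$ when $d_\Omega(x,y)>R'$. The coupling $c+\psi$ thus puts mass at most $2/7$ on such pairs. The coupling $\mu(x)T(x,y)$ of $\mu$ and $\mu T$ puts mass at most $1/7$ on them.

Fix $h\in H$. Compose these two couplings and their images under $h$ along the chain
\[
\mu,\quad\mu T,\quad\mu_H=h\mu_H,\quad h(\mu T),\quad h\mu.
\]
We obtain a coupling of $\mu$ and $h\mu$ with mass at most $6/7$ on pairs farther apart than $4R'$.

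Join $a$ to $b$ in a bipartite graph when $d_\Omega(x_a,hx_b)\le4R'$. The coupling shows that any set of $q$ left vertices has at least $q-6/7$ neighbors, and hence at least $q$. Hall's theorem gives a perfect matching. By \eqref{haus}, $W(hP,P)\le4R'+\theta\lesssim L^2\theta$.
\end{IEEEproof}

Finally, $\hat s=s^\star h$ for some $h\in H$. Therefore
\[
W(\hat sP,Q)\le W(hP,P)+W(s^\star P,Q)\lesssim L^3r,
\]
which proves Theorem~\ref{thm:match}.

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
The estimator is unchanged when the model is rescaled, so we take $K=1$. Then $\delta\le\lambda_1\le1$. Put $\mb C=\Piv^\star\Sig\Piv^{\star T}$ and $\mb E_l=\widehat{\mb C}_l-\mb C$. We start with two standard Bernstein bounds.

\begin{lemma}\label{lem:conc}
Let $0<w\le2$. Fix $\mb0\prec\mb B\preceq\mb I$ with $\tau=\tr(\mb B^2)$, and fix $\mb g,\mb u\in\mathbb C^m$. Then
\begin{align*}
\Pr\big(\norm{\mb B\mb E_l\mb B}_2>w\big)&\le2me^{-t_1w^2/(8\tau)},\\
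\Pr\big(|\mb g^T\mb E_l\mb u|>2w\norm{\mb g}_2\norm{\mb u}_2\big)&\le8e^{-t_1w^2/8}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
By \eqref{subg}, $\E(\mb a^T\mb y)^{2p}\le p!$ for real unit $\mb a$. Let $\mb z=\mb B\mb y$. Minkowski's inequality in an eigenbasis of $\mb B$ gives $\E\norm{\mb z}_2^{2p}\le p!\,\tau^p$. H\"older's inequality then gives $\E(\mb z\mb z^T)^p\preceq p!\,\tau^{p-1}\mb I$. For $|\vartheta|\le1/(2\tau)$, it follows that
\[
\log\E e^{\vartheta\mb z\mb z^T}\preceq\E e^{\vartheta\mb z\mb z^T}-\mb I\preceq\vartheta\E\mb z\mb z^T+2\vartheta^2\tau\mb I.
\]
For fixed symmetric $\mb H$ and independent symmetric $\mb W_i$, Lieb's theorem implies \cite{Tropp}
\[
\E\tr e^{\mb H+\sum_i\mb W_i}\le\tr e^{\mb H+\sum_i\log\E e^{\mb W_i}}.
\]
Hence $\E\tr e^{\vartheta t_1\mb B\mb E_l\mb B}\le me^{2t_1\vartheta^2\tau}$. Markov's inequality with $\vartheta=\pm w/(4\tau)$ proves the first bound.

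For real unit $\mb g,\mb u$, we have $\E|(\mb g^T\mb y)(\mb u^T\mb y)|^p\le p!$. The scalar form of the same argument gives $\Pr(|\mb g^T\mb E_l\mb u|>w)\le2e^{-t_1w^2/8}$. Splitting complex vectors into real and imaginary parts proves the second bound.
\end{IEEEproof}

\begin{lemma}[Entrywise accuracy]\label{lem:entry}
There is an absolute constant $C_2$ such that the following holds for all sufficiently large $C_0$. With probability at least $1-e^{-\epsilon}$, there are signs $s_j^\star$ such that, for all $j\in\cB$, $i\in[m]$, and $a=\pi^\star(i)$,
\[
|\tilde u_{ij}-s_j^\star v_{aj}|+\beta|\hat\omega_{ij}-\omega_{aj}|\le\frac{C_2}{C_0L^3}\,\beta\omega_{aj}.
\]
\end{lemma}
\begin{IEEEproof}
Implicit constants in this proof do not depend on $C_0$. Fix $j\in\cB$, and write $\lambda=\lambda_j$ and $\mb v=\Piv^\star\mb v_j$. Define
\[
\mb D=\big(\mb I+\gamma^{-2}(\mb C-\lambda\mb I)^2\big)^{1/2},\quad\norm{\mb x}_*=\norm{\mb D^{1/2}\mb x}_2.
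\]
We also use $\norm{\cdot}_*$ for the induced operator norm. Note that $\mb D\succeq\mb I$, $\mb D\mb v=\mb v$, and $\tr(\mb D^{-1})=\tau_j$. By \eqref{phi},
\begin{align}\label{dom}
v_{aj}^2\le[\mb D^{-1}]_{ii}\le4\omega_{aj}^2\quad\text{for }a=\pi^\star(i).
\end{align}

Put $\eta=(8/\gamma)\sqrt{\ell/t_1}$ and $\kappa=\eta\sqrt{\tau_j}$. Since $\beta\le1$, we have $t\ge C_0^2L^9\ln2$, and so $t_1\ge t/(6L)$. Using $\beta^2\tau_j\le1$, we get
\begin{align}\label{eta}
\eta\le\frac{160\beta}{C_0L^4},\qquad\eta\le\kappa\le\frac{160}{C_0L^4}\le\frac1{32L}.
\end{align}
Let $\mb F_l=\gamma^{-1}\mb D^{-1/2}\mb E_l\mb D^{-1/2}$. By Lemma~\ref{lem:conc}, each inequality $\norm{\mb F_l}_2\le\kappa$ fails with probability at most $2me^{-8\ell}$. We work on the event that all $2L+1$ of them hold.

\emph{Step 1: resolvents and error scales.} For $0\le b\le L$, put $z_b=\lambda+\ii2^b\gamma$ and $\mb O_b=\gamma^{-1}(\mb C-z_b\mb I)\mb D^{-1}$. Then $\norm{\mb O_b^{-1}}_2\le1$, and
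\begin{align}\label{res}
\gamma(\widehat{\mb C}_0-z_b\mb I)^{-1}=\mb D^{-1/2}(\mb O_b+\mb F_0)^{-1}\mb D^{-1/2}.
\end{align}
The Neumann series gives $\norm{(\mb O_b+\mb F_0)^{-1}-\mb O_b^{-1}}_2\le2\kappa$. The $b$-th summand of $\hat\omega_{ij}^2$ is the imaginary part of the $(i,i)$ entry of \eqref{res}. Replacing $\mb F_0$ by zero gives the corresponding summand of $\omega_{aj}^2$. Thus $|\hat\omega_{ij}^2-\omega_{aj}^2|\le2\kappa(L+1)[\mb D^{-1}]_{ii}$, and \eqref{dom} yields
\begin{align}\label{wacc}
|\hat\omega_{ij}-\omega_{aj}|\le16\kappa L\,\omega_{aj}.
\end{align}

Let $\widehat{\mb Z}=-\ii\gamma\widehat{\mb G}$ and $\mb Z=-\ii\gamma(\mb C-z_0\mb I)^{-1}$. The case $b=0$ of \eqref{res} gives, for all $\mb x$ and $l$,
\begin{gather}
\norm{(\widehat{\mb Z}-\mb Z)\mb x}_*\le2\kappa\norm{\mb x}_2,\nonumber\\
\norm{\widehat{\mb G}\mb x}_*\le(2/\gamma)\norm{\mb x}_2,\qquad\norm{\widehat{\mb G}\mb E_l}_*\le2\kappa.\label{ops}
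\end{gather}
Also $\mb Z\mb v=\mb v$ and $\norm{\mb Z-\mb v\mb v^T}_*\le\gamma/\delta=1/8$.

\emph{Step 2: initialization.} The matrix $\widehat{\mb Z}$ is normal, and $\mb u_0$ is an eigenvector whose eigenvalue has the largest modulus. By \eqref{ops}, that modulus is at least $1-2\kappa$. Write $\mb u_0=\xi_0\mb v+\mb w$ with $\mb w\perp\mb v$. Projecting the eigenvector equation orthogonally to $\mb v$ gives
\[
(1-2\kappa)\norm{\mb w}_*\le\norm{\mb w}_*/8+2\kappa.
\]
Hence $\norm{\mb w}_*\le3\kappa$, $1-3\kappa\le|\xi_0|\le1$, and $\norm{\mb u_0}_*\le9/8$.

\emph{Step 3: the mean iteration.} Put
\[
\mb M=\mb I-\widehat{\mb G}(\mb C-\lambda\mb I)=\widehat{\mb Z}+\widehat{\mb G}\mb E_0,\quad\mb J=\mb M-\mb v\mb v^T.
\]
Then $\mb J\mb v=\mb0$ and $\norm{\mb J}_*\le1/8+4\kappa\le1/4$. By induction,
\[
\mb M^l=\mb v\mb v^T(\mb I+\mb J+\dots+\mb J^{l-1})+\mb J^l,
\]
so $\norm{\mb M^l}_*\le4/3$. Moreover, $\mb M^L\mb u_0=\xi\mb v+\mb J^L\mb w$ for a scalar $\xi$ with $|\xi-\xi_0|\le4\kappa$. This scalar is the same for both runs, and $1/2\le|\xi|\le2$.

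\emph{Step 4: fluctuations.} Unrolling the iteration gives
\begin{align}\label{unroll}
\mb u_l=\mb M^l\mb u_0-\sum_{p=1}^l\mb M^{l-p}\widehat{\mb G}\mb E_p\mb u_{p-1}.
\end{align}
Since $3/2+L\cdot(4/3)\cdot2\kappa\cdot2\le2$, induction shows that $\norm{\mb u_l}_*\le2$ for all $l\le L$. The same holds for $\mb u_l'$.

For $\mb a\in\mathbb C^m$, let $\mb g_p^T=\mb a^T\mb M^{L-p}\widehat{\mb G}$. We have $|\mb a^T\mb x|\le\norm{\mb D^{-1/2}\mb a}_2\norm{\mb x}_*$ for all $\mb x$. Hence \eqref{ops} gives $\norm{\mb g_p}_2\le(3/\gamma)\norm{\mb D^{-1/2}\mb a}_2$.

The vectors $\mb g_p$ and $\mb u_{p-1}$ are independent of batch $p$. Conditioning only on these two vectors, Lemma~\ref{lem:conc} shows that
\begin{align}\label{fresh}
|\mb g_p^T\mb E_p\mb u_{p-1}|\le2\gamma\eta\norm{\mb g_p}_2\norm{\mb u_{p-1}}_2
\end{align}
fails with probability at most $8e^{-8\ell}$. Also $\norm{\mb J^L\mb w}_*\le3\kappa/m^2\le3\eta$. When \eqref{fresh} holds for all $p$, equation \eqref{unroll} gives
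\begin{align}\label{lin}
|\mb a^T(\mb u_L-\xi\mb v)|\le15\eta L\norm{\mb D^{-1/2}\mb a}_2.
\end{align}
We apply \eqref{lin} to the $m$ coordinate vectors and to $\mb v$. We apply its analogue for $\mb u_L'$ to $\mb a=\mb u_L$, which is independent of batches $L+1,\dots,2L$.

\emph{Step 5: normalization.} We have
\[
\mb u_L^T\mb u_L'-\xi^2=\xi\mb v^T(\mb u_L-\xi\mb v)+\mb u_L^T(\mb u_L'-\xi\mb v).
\]
The modulus of this difference is at most $60\eta L$, which is below $1/8$ for large $C_0$. Let $\zeta$ be the chosen square root of $\mb u_L^T\mb u_L'$. Then $|\zeta|\ge1/3$. Since one of $|\xi\pm\zeta|$ is at least $|\xi|$, some sign $s_j^\star$ satisfies $|\xi/\zeta-s_j^\star|\lesssim\eta L$. Combining this with \eqref{lin} and \eqref{dom}, and taking real parts, we obtain
\[
|\tilde u_{ij}-s_j^\star v_{aj}|\lesssim\eta L\,\omega_{aj}.
\]
This bound, \eqref{wacc}, and \eqref{eta} give the claimed inequality. Summed over $j\in\cB$, the failure probabilities total at most
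\[
m\big(2m(2L+1)+8(m+2)L\big)e^{-8\ell}\le22m^3e^{-8\ell}\le e^{-\epsilon}.
\]
\end{IEEEproof}

We now finish the proof of the theorem. Take $C_0\ge4C_1C_2$, and work on the event of Lemma~\ref{lem:entry}. Suppose first that $\cB$ is nonempty. By \eqref{hyp1}, $d(s^\star p_{\pi^\star(i)},q_i)\le r$ for every $i$. Theorem~\ref{thm:match} then gives
\[
d(\hat sp_{\hat\pi(i)},s^\star p_{\pi^\star(i)})\le C_1L^3r+r\le1.
\]
By \eqref{hyp2}, $|\hat s_jv_{\hat\pi(i)j}-s_j^\star v_{\pi^\star(i)j}|\le2\beta\omega_{\pi^\star(i)j}$. With $\mb S=\mathrm{diag}(\hat s_js_j^\star)$, the second bound in \eqref{sums} yields
\begin{align}\label{row}
\norm{\widehat\Piv\mb V_\cB\mb S-\Piv^\star\mb V_\cB}_{2,\infty}^2\le76\beta^2L.
\end{align}
The indices in $\cB$ thus contribute at most $38\beta^2mL$ to $k\Gap(\widehat\Piv)$. Whether or not $\cB$ is empty, every other index contributes at most one, and
\[
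|\cA\setminus\cB|\le\beta^2\sum_{j\in\cA}\tau_j\le3\beta^2mL.
\]
Hence $\Gap(\widehat\Piv)\le41\beta^2mL/k$, which is \eqref{main}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Rescale so that $K=4$. Then $k\delta\le1$. Let $k'=\min\{k,\lfloor m/2\rfloor\}$ and $q=\lfloor m/(2k')\rfloor$, so that $k'\ge k/3$ and $k'q\ge m/4$. Put
\[
\zeta=\min\{2/q,\ 1/(4\delta^2t)\}.
\]
Choose $a,b\ge0$ with $a^2+b^2=1/q$ and $2(a-b)^2=\zeta$. Let $\mb w\in\Real^{2q}$ be the unit vector consisting of $q$ copies of the pair $(a,b)$.

Let $\Sig$ be block diagonal, with blocks $(1+2j\delta)\mb I_{2q}+\delta\mb w\mb w^T$ for $j\in[k']$ and the identity on the remaining coordinates. Take $\mb A=\Sig^{1/2}$, with standard Gaussian features and noise. The measurement covariance has norm at most $5$, so \eqref{subg} holds.

The top eigenvalue of each of the $k'$ blocks is at distance $\delta$ from the rest of the spectrum. Put these indices in $\cA$, and let $\mb V'$ collect their nonnegative eigenvectors. If $k>k'$, then $q=1$ and all eigenvalues are $\delta$-separated, so we complete $\cA$ arbitrarily.

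For $\xi\in\{0,1\}^{k'q}$, let $\Piv_\xi$ swap the coordinate pairs marked by $\xi$. Writing $d_{\rm H}$ for Hamming distance, we have
\[
\norm{\Piv_\xi\mb V'-\Piv_{\xi'}\mb V'}_F^2=\zeta\,d_{\rm H}(\xi,\xi').
\]
Given $\widetilde\Piv$, let $\tilde\xi$ minimize $\norm{\Piv_{\tilde\xi}\mb V'-\widetilde\Piv\mb V'}_F$. If $\Piv^\star=\Piv_\xi$, nonnegativity of $\mb V'$ and the triangle inequality give
\[
\Gap(\widetilde\Piv)\ge\frac1{2k}\norm{\widetilde\Piv\mb V'-\Piv_\xi\mb V'}_F^2\ge\frac{\zeta}{8k}d_{\rm H}(\tilde\xi,\xi).
\]

For neighboring $\xi,\xi'$, the measurement covariances $\mb B,\mb B'\succeq\mb I$ satisfy $\norm{\mb B-\mb B'}_F\le2\delta\sqrt\zeta$. The sum of the two Kullback--Leibler divergences between the data distributions is
\[
\tfrac t2\tr\big(\mb B^{-1}(\mb B'-\mb B)\mb B'^{-1}(\mb B'-\mb B)\big)\le2t\delta^2\zeta\le\tfrac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. As in Assouad's lemma \cite{Tsy}, each bit of a uniform $\xi$ is therefore estimated wrongly with probability at least $1/4$. The average of $\E\Gap(\widetilde\Piv)$ over $\xi$ is thus at least
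\[
\frac{k'q\zeta}{32k}\gtrsim\min\Big\{1,\frac m{k\delta^2t}\Big\}.
\]

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
For part i and large $C$, the assumption on $t$ gives $\beta^2\tau_\cJ\le1$ and $76\beta^2L<\Delta_\cJ^2$. Thus $\cJ\subseteq\cB$. Restrict \eqref{row} to the columns in $\cJ$ and multiply on the left by $\Piv^{\star T}$. The definition of $\Delta_\cJ$ then forces $\Piv^{\star T}\widehat\Piv=\mb I$.

For part ii, let $\cJ$ consist of the $k_0=\lceil k/2\rceil$ indices of $\cA$ with the smallest $\tau_j$. This set does not depend on $\mb V$, and \eqref{sums} gives $\tau_\cJ\le6mL/k$.

Two distinct rows of $\mb V$ are distributed as the Gram--Schmidt orthonormalization of independent standard Gaussian vectors $\mb g,\mb g'\in\Real^m$. Note that $\E(|g_1|-|g_1'|)^2=2-4/\pi>1/2$. By Bernstein's inequality, the following hold outside an event of probability $\mathcal O(e^{-c'k})$, for an absolute $c'>0$:
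\begin{itemize}
\item The projection coefficient $\mb g^T\mb g'/\norm{\mb g}_2^2$ has modulus at most $0.01$, and both normalizing lengths lie in $[0.99\sqrt m,1.01\sqrt m]$.
\item The norms $\norm{\mb g_\cJ}_2$ and $\norm{\mb g'_\cJ}_2$ are at most $2\sqrt{k_0}$.
\item $\sum_{j\in\cJ}(|g_j|-|g_j'|)^2\ge k_0/2$.
\end{itemize}
On this event, the entrywise absolute values of the two rows of $\mb V_\cJ$ are at distance at least $(2^{-1/2}-0.1)\sqrt{k_0/m}$. Every $\Piv\ne\mb I$ moves some row. A union bound over pairs of rows therefore gives $\Delta_\cJ^2\ge k/(8m)$, except with probability $\mathcal O(m^2e^{-c'k})$. This probability is at most $e^{-ck}$ when $k\ge C\ln m$. Applying part i conditionally on $\mb V$, with a larger constant in part ii, completes the proof.

\section{Proof of Theorem \ref{thm:ls}}\label{app:ls}
Let $\widehat{\mb P}$ be the orthogonal projector onto the range of $\widehat\Piv\mb A$. Then $\widehat\Piv\mb A\widehat{\mb X}=\widehat{\mb P}\mb Y$, and the squared reconstruction error equals
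\[
\norm{\widehat{\mb P}\mb N}_F^2+\norm{(\mb I-\widehat{\mb P})\Piv^\star\mb A\mb X^\star}_F^2.
\]
For a fixed permutation, the first term is $\sigma^2$ times a $\chi^2_{nt}$ variable. Such a variable exceeds $2nt+3u$ with probability at most $e^{-u}$ \cite{LaM}. A union bound over all permutations gives, with probability at least $1-e^{-\epsilon}$,
\[
\norm{\widehat{\mb P}\mb N}_F^2\le\sigma^2(2nt+3m\ln m+3\epsilon).
\]

The selected eigenvalues are positive, so the columns of $\VA$ lie in the range of $\mb A$. Hence $(\mb I-\widehat{\mb P})\widehat\Piv\VA=\mb0$, and \eqref{gap} gives $\norm{(\mb I-\widehat{\mb P})\Piv^\star\VA}_F^2\le2k\Gap(\widehat\Piv)$. The second term is therefore at most
\[
4k\Gap(\widehat\Piv)\norm{\VA^T\mb A\mb X^\star}_2^2+2mt\,\mathcal E_\cA.
\]

By Jensen's inequality, the vectors $\VA^T\mb A\mb x_i^\star$ also satisfy \eqref{subg}. For a fixed unit $\mb a\in\Real^k$, Markov's inequality gives $\norm{\mb a^T\VA^T\mb A\mb X^\star}_2^2\le K^2(t\ln2+u)$ with probability at least $1-e^{-u}$. Taking a union bound over a $1/2$-net of size at most $5^k$, we obtain
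\[
\norm{\VA^T\mb A\mb X^\star}_2^2\le4K^2(t\ln2+k\ln5+\epsilon)\lesssim K^2t
\]
with probability at least $1-e^{-\epsilon}$.

Now apply Theorem~\ref{thm:gap} and divide by $mt$. The term $\sigma^2\ell/t$ is absorbed because $\sigma^2\le K^2$ and $\delta\le K^2$. Finally, each $\mb A\mb x_i^\star$ lies in the range of $\Sig$ almost surely, which proves the last assertion.

\end{document}
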